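# What Is the Booking Curve Worth? Dynamic Pricing When the Timing of Demand Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells $C$ seats before a deadline to Poisson consumers with constant price elasticity. Its optimal revenue is known not to depend on the booking curve, that is, on how arrivals are spread over time. We ask what it loses by not knowing this curve. When only the level of demand is unknown, we compute the minimax loss exactly; it is of order $\log C$ tickets. We then determine the loss, up to a logarithmic factor, for every compact convex class of arrival rates. An unknown linear trend raises it to order $C^{2/3}$, and a trend of degree $d$ to order $C^{2d/(2d+1)}$. When the curve is unrestricted, a ladder of increasing fares that ignores the calendar is maxmin optimal at every capacity. With parameters close to estimates for French trains, such a ladder earns about 86% of the complete-information revenue, which lies in the range estimated for actual pricing.

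## 1 Introduction

A central argument for dynamic pricing is that early sales reveal demand. D'Haultfœuille, Wang, Février and Wilner (2022, hereafter DWFW) quantify it for French trains. In their model, a Bayesian firm recovers more than 99% of the complete-information revenue, whereas the operator obtained between 83% and 90%. They suggest insufficient learning as an explanation.

DWFW do not observe purchase dates. They can compute these benchmarks because optimal revenues do not depend on the booking curve (their Theorem 4.1). Their firm, however, knows the curve. They remark that learning could be slower otherwise, and do not pursue the point. We ask how much it is worth to know an object on which optimal revenue does not depend.

The answer has three parts. First, if the curve is known, the level of demand is almost free to learn, even without a prior. We give the best possible revenue guarantee for each $C$ and a strategy that approaches it.

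Second, this conclusion is fragile. For any compact convex class of arrival rates, the loss is governed by how well early demand can be extrapolated. Its rate can be logarithmic, polynomial, nearly linear or linear. The polynomial rates already arise with two unknown parameters, and no prior with a density avoids them.

Third, if the curve is unrestricted, the best strategy ties the fare to the number of seats sold and never lowers it. Moreover, there are beliefs about the curve under which a Bayesian firm gains arbitrarily little by departing from this rule. Increasing fares and the absence of last-minute sales, which DWFW treat as constraints, are then optimal choices.

**Related Literature.** The complete-information problem was solved by Gallego and van Ryzin (1994) and, for constant elasticity, by McAfee and te Velde (2008). Lin (2006), Farias and Van Roy (2010) and DWFW study Bayesian learning of the level of demand with a known arrival pattern. With a constant arrival rate, an entirely unknown demand function costs order $\sqrt C$ up to logarithms (Wang, Deng and Ye, 2014). We find that one unknown trend costs more.

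Closest to our second result are Lyu and Cheung (2023), who study resource allocation with time-varying demand volumes. They show that regret is linear without a forecast of total volume. They also bound regret in terms of the error of a given forecast, with linear-trend and autoregressive examples. Their volumes are observed directly. Here the firm must build its forecast from sales, whose precision depends on its own prices, and we characterize the resulting minimax loss for every class. Our lower bound shares their device of two demand paths that diverge late. Our upper bound combines re-solving (Jasin, 2014) with linear estimation over convex classes (Donoho, 1994).

Ball and Queyranne (2009) justify booking limits against adversarial request sequences. Bai et al. (2023) and Balseiro, Kroer and Kumar (2022) consider an uncertain number of requests. The limiting fares in our third result are those of Prescott (1975) and Dana (1999). Our contribution there is to prove that a firm which knows its deadline and observes every sale date cannot profit from them. The reduction to order-based rules is in the spirit of Correa et al. (2019).

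Section 2 states the results and Section 3 applies them to trains. All proofs are in the appendix.

## 2 The cost of not knowing the booking curve

### 2.1 Intuition behind the results

The following calculation is heuristic. By date $t$, the firm has made about $Ct$ sales. If the curve is known, it has estimated total demand with a relative error of order $(Ct)^{-1/2}$. Pricing errors have a quadratic cost, so the loss is about $C\int_{1/C}^1(Ct)^{-1}dt=\log C$ tickets.

Now let the arrival rate be $\beta_0+\beta_1t$. Total demand depends on the slope, which is estimated with an error of order $(Ct^3)^{-1/2}$. The firm thus learns little about it before $t=C^{-1/3}$. By then it has sold $C^{2/3}$ seats at a wrong price. It could learn faster by cutting prices, but only by selling more seats at worse prices.

### 2.2 Setup and main assumptions

We use the demand model of DWFW for one good.

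**Assumption 1 (Demand).** Consumers willing to pay at least $p$ arrive at date $t\in[0,1]$ as a Poisson process with rate $f(t)p^{-\varepsilon}$, and buy one seat if the posted price is acceptable. The elasticity $\varepsilon>1$ is known. We write $f=\xi s$, where $\xi>0$ is total demand and the booking curve $s$ is a continuous, positive probability density.

Let $\theta=1/\varepsilon$. A strategy $\pi$ is a measurable rule that sets a price $p_t\in(0,\infty]$ given $t$, the dates of earlier sales and an independent random seed. The number of sales $N_t$ has intensity $f(t)p_t^{-\varepsilon}$, and the price is infinite once $N_t=C$. Expected revenue is $R(\pi,f)$.

For nonnegative weights $w=(w_0,\dots,w_{C-1})$, define $A(w)=A_0$ by

$$A_C=0,\qquad A_j=\sup_{v>0}\frac{w_jv^\theta+A_{j+1}}{1+\theta v}.\tag{1}$$

A firm that knows $f$ earns $R^c(f)=A(\mathbf 1)\,\xi^\theta$ (McAfee and te Velde, 2008; the recursion in DWFW's online appendix is (1) after maximization). If it only knows that $f\in\mathcal F$, its minimax loss, measured in tickets, is

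$$L_C(\mathcal F)=\inf_\pi\sup_{f\in\mathcal F}\;C\left[1-\frac{R(\pi,f)}{R^c(f)}\right].$$

Partial knowledge of the curve is described as follows.

**Assumption 2 (Partial knowledge).** $\mathcal F$ is a nonempty convex set of continuous positive functions, compact for the uniform norm.

Under Assumption 2, all $f\in\mathcal F$ take values in some interval $[\underline f,\overline f]\subset(0,\infty)$. We let $\mathcal D=\{f-\tilde f:f,\tilde f\in\mathcal F\}$.

### 2.3 Results

#### 2.3.1 Known curve

Let $w(x)=x^\theta\,\Gamma(x+1-\theta)/\Gamma(x+1)$ for $x\ge0$.

**Theorem 2.1.** *Suppose that Assumption 1 holds and $\mathcal F=\{\xi s:\xi>0\}$ for a given $s$. Then, for every $C$,*

$$L_C(\mathcal F)=C\left[1-\frac{A\big(w(0),\dots,w(C-1)\big)}{A(\mathbf 1)}\right].$$

*As $C\to\infty$, $L_C(\mathcal F)=\tfrac12\theta(1-\theta)\log C+O(1)$.*

Ignorance of $\xi$ is thus exactly equivalent to a tax of $1-w(j)$ on the $(j+1)$-th ticket. Since $w(0)=0$, the first ticket is given up to find the scale of demand. The formula amounts to DWFW's recursion for gamma priors, continued to the negative shape $-1/\varepsilon$. The choice of this improper prior follows the classical invariance argument for minimax rules.

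#### 2.3.2 Partially known curve

For $t\in(0,1)$, and with $1/0=\infty$, define

$$n_C(t)=\sup_{h\in\mathcal D:\ C\int_0^th^2\le1}\ \min\left\{\frac{Ct}{1-t}\Big(\int_t^1h\Big)^2,\ \frac1{\sup_{[0,t]}h^2}\right\}.\tag{2}$$

The constraint says that ordinary sales before $t$ cannot distinguish two rates that differ by $h$. The first term is the loss from confusing them. The second is the number of discounted tickets needed to tell them apart. Let $t_j=2^j/(1+2^j)$ for $j\in\mathbb Z$, and $J=\lceil\log_2C\rceil$.

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold. There are $c,K>0$, depending only on $(\varepsilon,\underline f,\overline f)$, such that for all $C\ge2$,*

$$c\sup_{0<t<1}n_C(t)-K\log C\ \le\ L_C(\mathcal F)\ \le\ K\sum_{|j|\le J}\big(1+n_C(t_j)\big).$$

Hence $L_C(\mathcal F)+\log C$ equals $1+\sup_tn_C(t)$ up to a factor of order $\log C$. In the leading cases this factor disappears or is negligible.

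**Corollary 2.3.** *Suppose that Assumptions 1 and 2 hold.*

1. *$L_C(\mathcal F)=o(C)$ if and only if any two elements of $\mathcal F$ that coincide on an interval $[0,t]$, $t>0$, have the same total demand. Otherwise, $L_C(\mathcal F)$ is of order $C$.*
2. *Suppose that $\mathcal D$ spans a finite-dimensional space $\mathcal V$ of functions analytic on $[0,1]$. Let $m$ be the largest order of vanishing at $0$ of an $h\in\mathcal V$ with $\int_0^1h\ne0$, and let $m=0$ if there is no such $h$. If $m=0$, then $L_C(\mathcal F)=O(\log C)$. If $m\ge1$, then*
$$L_C(\mathcal F)\asymp C^{2m/(2m+1)},$$
*and the optimal Bayesian loss has the same order under every prior on $\mathcal F$ with a density on its affine hull.*
3. *Let $\varrho>1$. If $\mathcal F$ consists of the real functions with a holomorphic extension to $\{|z|<\varrho\}$ satisfying $|f-1|\le1/2$, then*
$$L_C(\mathcal F)=C\exp\left\{-(2+o(1))\sqrt{\log\varrho\,\log C}\right\}.$$

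Part 2 shows that the two kinds of ignorance are complements. In a parametric family of this type, the loss is at most logarithmic if either the curve or total demand is known. If $f$ is an unknown polynomial of degree at most $d$, then $m=d$.

A mix of leisure and business travelers has the same effect. Let $f=\xi_1s_1+\xi_2s_2$, with $(\xi_1,\xi_2)$ unknown in a rectangle and known analytic curves such that $s_1(0)\ne s_2(0)$. The function $s_2(0)s_1-s_1(0)s_2$ vanishes at $0$ and has a nonzero integral. The loss is therefore at least of order $C^{2/3}$.

#### 2.3.3 Unknown curve

Suppose now that, as in DWFW, the firm knows the distribution $F$ of $\xi$, with $\mathbb E\xi<\infty$. Let $\overline F=1-F$. A *ladder* offers the $j$-th seat at a fixed price $p_j\in(0,\infty]$, whatever the date. Its expected revenue is

$$\sum_{j\le C:\ p_j<\infty}p_j\Pr\Big(\sum_{i\le j}p_i^\varepsilon E_i\le\xi\Big),\tag{3}$$

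where the $E_i$ are independent standard exponentials, independent of $\xi$. This does not depend on $s$. Let $V_C$ be the supremum of (3) over ladders.

**Theorem 2.4.** *Suppose that Assumption 1 holds.*

1. *Rearranging a ladder in increasing order never lowers its revenue.*
2. *For every $C$, $p_0>0$ and $\delta>0$, there is a finitely supported distribution of booking curves with the following property. If $s$ is drawn from it independently of $\xi$, no strategy with prices at least $p_0$ earns more than $V_C+\delta$.*
3. *As $C\to\infty$,*
$$\frac{V_C}{\mathbb E R^c}\longrightarrow\kappa:=\frac{\big(\int_0^\infty\overline F(x)^\varepsilon dx\big)^{1/\varepsilon}}{\mathbb E\,\xi^{1/\varepsilon}}.$$

Parts 1 and 2 give $\sup_\pi\inf_s\mathbb E R(\pi,\xi s)=V_C$, where $\pi$ ranges over all strategies with prices bounded away from zero. Increasing ladders suffice to reach this supremum. The competing strategies may randomize, use every sale date and change prices continuously.

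## 3 Implications for train pricing

DWFW estimate an elasticity of 4.04, and gamma distributions for $\xi$ with shapes 3.63 and 2.62 for the two destinations of a train. Take $\varepsilon=4$ and shape 3. Then

$$\int_0^\infty\overline F^4=\int_0^\infty e^{-4x}(1+x+x^2/2)^4dx\approx1.466,\qquad \mathbb E\xi^{1/4}=\Gamma(3.25)/2\approx1.275,$$

so that $\kappa\approx0.863$. The table compares this with ratios of their estimates.

| Pricing | Share of complete-information revenue |
|---|---|
| Bayesian, curve known (their scenario f.1) | 99.7% to 99.8% |
| Observed | 82.9% to 90.4% |
| Maxmin, curve unknown (Theorem 2.4, large $C$) | 86.3% |

This does not show that the operator priced optimally. The last row is a limit computed with rounded parameters, and the curves used in the proof of Theorem 2.4 are very irregular. The operator's managers also did adjust fare classes in real time.

It does show that a gap of this size is compatible with optimal behavior under DWFW's demand model. Under a ladder, the distribution of undated sales is the same for every booking curve. Attributing the gap to poor learning therefore requires evidence on how predictable the timing of purchases is.

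## 4 Conclusion

Optimal revenue does not depend on the booking curve, but the ability to learn from sales does. Depending on what is known about the curve, demand uncertainty costs anywhere from a few tickets to a fixed share of revenue.

Two questions remain. We have not removed the logarithmic factor of Theorem 2.2 for general classes. We have also taken the elasticity as known and constant over time.

## Appendix A. Proofs

Throughout, $c$ and $K$ are positive constants that do not depend on $C$ and may change from line to line.

### A.1 Theorem 2.1

The change of time $t\mapsto\int_0^ts$ does not involve $\xi$, so we may take $s=1$. Let $u_t=\int_0^tp_\tau^{-\varepsilon}d\tau$. The $j$-th sale occurs when $u_t$ reaches $U_j$, the $j$-th point of a Poisson process with rate $\xi$.

**No strategy does better.** Draw $\xi$ from the gamma distribution with shape $\lambda>0$ and rate 1. Its posterior at $t$ is gamma with shape $\lambda+N_t$ and rate $1+u_t$. In the firm's filtration, sales thus have intensity $\mu_t=p_t^{-\varepsilon}(\lambda+N_{t-})/(1+u_t)$. Computing the posterior mean of $\xi^{1-\theta}$ gives

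$$\mathbb E\big[\xi^{-\theta}R(\pi,\xi)\big]=\mathbb E\int_0^1\xi^{1-\theta}p_t^{1-\varepsilon}dt=\mathbb E\int_0^1w(\lambda+N_t)\,\mu_t^{1-\theta}dt.$$

Compute $A_j$ from (1) with $w_j=w(\lambda+j)$, and consider the process

$$A_{N_t}(1-t)^\theta+\int_0^tw_{N_\tau}\mu_\tau^{1-\theta}d\tau.$$

When $N_t=j$ and $\mu_t>0$, set $v=1/(\mu_t(1-t))$. The drift is then

$$\mu_t(1-t)^\theta\big[w_jv^\theta+A_{j+1}-(1+\theta v)A_j\big]\le0.$$

It is also nonpositive when $\mu_t=0$. Hence $\inf_\xi\xi^{-\theta}R(\pi,\xi)\le A(w(\lambda),\dots,w(\lambda+C-1))$. The function $A$ is Lipschitz, since $v^\theta/(1+\theta v)\le1$. Letting $\lambda\to0$ gives the bound.

**A strategy that approaches the bound.** Now let $w_j=w(j)$, so that $A_0=A_1$. For $j\ge1$, let $v_j$ attain the supremum in (1). Fix $\eta\in(0,1)$. Until the first sale, price so that $u_t=t/(\eta-t)$; this sale then occurs before $\eta$. After $j\ge1$ sales, set

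$$p_t^\varepsilon=jv_j(1-t)/u_t.$$

Then $d\log(1-t)=-jv_j\,d\log u_t$. Therefore sale $j+1$ occurs, at a price of at least

$$(1-\eta)^\theta(jv_j)^\theta\,U_{j+1}^{-\theta}\prod_{i=1}^j(U_i/U_{i+1})^{\theta iv_i}.$$

The variables $(U_i/U_{i+1})^i$, $i\le j$, are independent uniforms, independent of $U_{j+1}$. Also $j^\theta\,\mathbb EU_{j+1}^{-\theta}=\xi^\theta w_j$. For every $\xi$, revenue is thus at least

$$(1-\eta)^\theta\xi^\theta\sum_{j=1}^{C-1}w_jv_j^\theta\prod_{i=1}^j(1+\theta v_i)^{-1}=(1-\eta)^\theta\xi^\theta A_1.$$

Letting $\eta\to0$ proves the exact formula.

**Expansion.** Let $X_j=A_j^{1/(1-\theta)}$ and $\omega_j=w_j^{1/(1-\theta)}$. For $j\ge1$, (1) reads $A_j-A_{j+1}=\max_v(w_jv^\theta-\theta A_jv)$, that is,

$$X_{j+1}=X_j\big(1-(1-\theta)\omega_j/X_j\big)^{1/(1-\theta)}.$$

By Stirling's formula, $\omega_j=1-\theta/(2j)+O(j^{-2})$. The display implies $X_j-X_{j+1}\ge(1-\theta)\omega_j$, so $X_j\ge c(C-j)$. It also implies

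$$X_j-X_{j+1}=\omega_j-\frac{\theta\omega_j^2}{2X_j}+O(X_j^{-2}).$$

Summing once gives $X_j=C-j+O(\log(2(C-j)))$. Substituting this and summing again gives $X_1=C-\theta\log C+O(1)$. With unit weights, the same argument gives

$$A(\mathbf 1)=\big(C-\tfrac\theta2\log C+O(1)\big)^{1-\theta}.\tag{4}$$

The expansion follows by taking the ratio. ∎

### A.2 Theorem 2.2

#### A.2.1 Main proof

Let $q_t=p_t^{-\varepsilon}/C$ and $x_t=1-N_t/C$. Define

$$\ell(y)=1-y^{1-\theta}+(1-\theta)(y-1),\qquad y\ge0.$$

This function is convex and nonnegative, with $\ell(1)=0$ and $\ell'\le1-\theta$. Since $R=C^{1-\theta}\mathbb E\int fq^{1-\theta}$ and $\mathbb E\int fq=1-\mathbb Ex_1$,

$$\Delta(f):=1-\frac{R(\pi,f)}{C^{1-\theta}\xi^\theta}=\mathbb E\int_0^1s(t)\,\ell(\xi q_t)\,dt+(1-\theta)\,\mathbb Ex_1.\tag{5}$$

In particular $R^c\le C^{1-\theta}\xi^\theta$. Together with (4), this gives

$$C\Delta(f)-K\log C\le C\big[1-R(\pi,f)/R^c(f)\big]\le C\Delta(f).\tag{6}$$

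The lower bound of the theorem follows from (6) and Lemma A.1 below. We turn to the upper bound.

**The strategy.** Let $Q=[\underline q,\overline q]=[1/(2\overline f),2/\underline f]$, and let $[\cdot]_Q$ denote projection on $Q$. For $|j|\le J$, let $n_j=1+n_C(t_j)$ and $r_j=\int_{t_j}^1f$. Let $e_j$ and $\hat r_j$ be given by Lemma A.2 at date $t_j$. Set $e=\sum_je_j$, so that $\int e\le\sum_jn_j/C$.

First ignore the capacity constraint, so that $x_t$ may become negative. For $-J\le j<J$, use

$$q_t=b_j+e(t)\quad\text{on }[t_j,t_{j+1}),\qquad b_j=[x_{t_j}/\hat r_j]_Q.$$

On the two remaining intervals, each of length at most $1/C$, use $q_t=\underline q+e(t)$. The actual strategy follows this one until the seats run out. Prices never exceed $(C\underline q)^{-\theta}$, which bounds the revenue forgone on each oversold seat. By (5),

$$\Delta(f)\le\mathbb E\int_0^1s\,\ell(\xi q)\,dt+K\,\mathbb E|x_1|,\tag{7}$$

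where the right-hand side refers to the unconstrained process.

**A potential.** Let $\psi(y)=2\int_{1/\xi}^y([z]_Q-1/\xi)\,dz$. This function equals $(y-1/\xi)^2$ on $Q$ and is affine on each side of $Q$. Its derivative is bounded and 2-Lipschitz. Since $1/\xi$ is bounded away from the endpoints of $Q$, we have $|y|\le K(1+\psi(y))$. Moreover,

$$\ell(\xi(b+z))\le K\psi(b)+Kz\qquad(b\in Q,\ z\ge0).\tag{8}$$

Let $\Psi_j=r_j\psi(x_{t_j}/r_j)$ and $d_j=r_j-r_{j+1}$. The choice of the $t_j$ gives $d_j\le Kr_{j+1}$ and $d_j/r_j^2\le K2^j$. Define

$$G(b)=d_j\psi(b)+r_{j+1}\psi\Big(\frac{x_{t_j}-d_jb}{r_{j+1}}\Big),\qquad b^\circ=[x_{t_j}/r_j]_Q.$$

At $b=b^\circ$, the two arguments of $\psi$ have weighted mean $x_{t_j}/r_j$. They either coincide or lie in one half-line on which $\psi$ is affine. Hence $G(b^\circ)=\Psi_j$ and $G'(b^\circ)=0$. As $G'$ is $Kd_j$-Lipschitz,

$$G(b_j)\le\Psi_j+Kd_j(b_j-b^\circ)^2.$$

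The map $z\mapsto[e^z]_Q$ is Lipschitz, and $b_j=b^\circ$ when $x_{t_j}\le0$. Thus $|b_j-b^\circ|\le K|\hat r_j-r_j|/r_j$. Because $(1-t_j)/t_j=2^{-j}$, Lemma A.2 yields $\mathbb EG(b_j)\le\mathbb E\Psi_j+Kn_j/C$.

Given the history at $t_j$, we can write $x_{t_{j+1}}=x_{t_j}-d_jb_j-\zeta-\zeta'$. Here $\zeta$ is centered with variance $d_jb_j/C$, and $\zeta'\ge0$ has mean $\int_{t_j}^{t_{j+1}}ef$. We use the Lipschitz bound on $\psi'$ for $\zeta$ and that on $\psi$ for $\zeta'$. This gives

$$\mathbb E\big[d_j\psi(b_j)+\Psi_{j+1}\big]\le\mathbb E\Psi_j+\frac{Kn_j}C+K\int_{t_j}^{t_{j+1}}e.\tag{9}$$

**Summation.** At the start, $\mathbb E\Psi_{-J}\le K\,\mathbb E|x_{t_{-J}}-r_{-J}/\xi|\le K/C+K\int e$. At the end, $\mathbb E|x_1|\le K/C+K\,\mathbb E\Psi_J$. Sum (9) over $j$ and use (7) and (8). We obtain $C\Delta(f)\le K\sum_jn_j$ for all $f\in\mathcal F$, and (6) concludes. ∎

#### A.2.2 Two key lemmas

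**Lemma A.1.** *Let $f,\tilde f\in\mathcal F$, and suppose that $h=f-\tilde f$ satisfies $C\int_0^th^2\le1$. Let $n$ be the minimum in (2) for this $h$. Every strategy satisfies $C[\Delta(f)+\Delta(\tilde f)]\ge cn$.*

**Proof.** We may assume that $n>0$ and $C\Delta(f)\le n$. Let $P$ and $\tilde P$ be the laws of the history up to $t$, including the seed, under $f$ and $\tilde f$. Using $y\le K(1+\ell(y))$ and (5),

$$\mathrm{KL}(P,\tilde P)=C\,\mathbb E\int_0^tq\Big(f\log\frac f{\tilde f}-f+\tilde f\Big)\le KC\int_0^th^2+KC\Delta(f)\sup_{[0,t]}h^2\le K.$$

The Bretagnolle–Huber inequality, $\int\min(dP,d\tilde P)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6), shows that the two laws have an overlap of at least $c$.

Let $r=\int_t^1f$. Condition on the history up to $t$, and let $y=x_t-\mathbb E[x_1\mid\text{history}]$. By Jensen's inequality, the part of (5) that arises after $t$ is at least

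$$\frac r\xi\,\ell\Big(\frac{\xi y}r\Big)+(1-\theta)(x_t-y)\ \ge\ \frac r\xi\,\ell\Big(\frac{\xi x_t}r\Big),$$

where we used $\ell'\le1-\theta$. Hence $\Delta(f)\ge\int Z\,dP$, with

$$Z=\int_0^ts\,\ell(\xi q)+\frac r\xi\,\ell\Big(\frac{\xi x_t}r\Big).$$

Define $\tilde Z$, $\tilde\xi$ and $\tilde r$ in the same way from $\tilde f$.

We have $\ell(y)\ge c\min(1,\log^2y)$. So $\ell(y)+\ell(\rho y)\ge c\log^2\rho$ for all $y\ge0$ and all $\rho$ in a fixed compact subset of $(0,\infty)$. Let $a=\log(\xi/\tilde\xi)$ and $b=\log(r/\tilde r)$. On every history,

$$Z+\tilde Z\ge c\big[ta^2+(1-t)(a-b)^2\big]\ge c\,t(1-t)b^2\ge\frac{c\,t}{1-t}\Big(\int_t^1h\Big)^2\ge\frac{cn}C.$$

Integrating against $\min(dP,d\tilde P)$ gives the result. ∎

**Lemma A.2.** *Fix $t\in(0,1)$ and let $n=1+n_C(t)$. There are a bounded function $e\ge0$ on $[0,t]$ with $\int e\le n/C$, and a forecast $\hat r\in[(1-t)\underline f,(1-t)\overline f]$ based on the history up to $t$, with the following property. For every $f\in\mathcal F$, if sales have intensity $Cqf$ with $q$ bounded, predictable and at least $\underline q+e$ on $[0,t]$, then*

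$$\mathbb E\Big(\hat r-\int_t^1f\Big)^2\le K\sigma^2,\qquad\sigma^2:=\frac{n(1-t)}{Ct}.$$

**Proof.** On continuous functions, consider the seminorm

$$\|h\|=\max\Big\{\Big(C\int_0^th^2\Big)^{1/2},\ \sqrt n\,\sup_{[0,t]}|h|\Big\}.$$

If $h\in\mathcal D$ and $\|h\|\le1$, the second term in (2) exceeds $n_C(t)$. The first term is then at most $n_C(t)$, so $|\int_t^1h|\le\sigma$. Since $\mathcal D$ is convex and contains $0$, rescaling gives $|\int_t^1h|\le\sigma(1+\|h\|)$ for all $h\in\mathcal D$.

By the Mazur–Orlicz theorem, a sublinear functional has a linear minorant with the same infimum on a given convex set. Apply it to $h\mapsto\sigma\|h\|-\int_t^1h$ and to the symmetric set $\mathcal D$. We obtain a linear functional $\Lambda$ such that

$$|\Lambda h|\le\sigma\|h\|\ \text{ for all }h,\qquad\Big|\Lambda h-\int_t^1h\Big|\le\sigma\ \text{ for }h\in\mathcal D.$$

The Hahn–Banach and Riesz theorems give $\Lambda h=\int_0^tah+\int_{[0,t]}h\,d\mu$, with $\int a^2\le C\sigma^2$ and $\mu$ of total variation at most $\sigma\sqrt n$. Spread the mass of $\mu$ uniformly within the cells of a fine partition. Since $\mathcal D$ is equicontinuous, this replaces $\mu$ by a bounded density $g$ with $\int|g|\le\sigma\sqrt n$, and changes $\Lambda$ by at most $\sigma$ on $\mathcal D$.

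Set $e=\sqrt n\,|g|/(C\sigma)$, so that $\int e\le n/C$. Fix $f_0\in\mathcal F$ and consider

$$\int_t^1f_0+\int_0^t(a+g)\Big(\frac{dN_\tau}{Cq_\tau}-f_0\,d\tau\Big).$$

Its bias as an estimator of $\int_t^1f$ is at most $2\sigma$, because $f-f_0\in\mathcal D$. With $0/0=0$, its variance is

$$\mathbb E\int_0^t\frac{(a+g)^2f}{Cq}\le2\overline f\int_0^t\Big(\frac{a^2}{C\underline q}+\frac{g^2}{Ce}\Big)\le K\sigma^2.$$

Projecting it on $[(1-t)\underline f,(1-t)\overline f]$ can only reduce the error, and defines $\hat r$. ∎

### A.3 Corollary 2.3

We repeatedly use the bound $n_C(t)\le\overline f^2Ct(1-t)$.

**Part 1.** If some $h\in\mathcal D$ vanishes on $[0,t]$ and has a nonzero integral, then $n_C(t)\ge cC$, and the loss is of order $C$. Suppose there is no such $h$, and fix $t$. If $h_C\in\mathcal D$ and $\int_0^th_C^2\le1/C$, every uniform limit point of $(h_C)$ vanishes on $[0,t]$. By compactness, $\int_t^1h_C\to0$, so $n_C(t)=o(C)$. Since $\sum_jt_j(1-t_j)<\infty$, dominated convergence gives $L_C=o(C)$.

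**Part 2.** Choose a basis $(\phi_i)$ of $\mathcal V$ with distinct orders of vanishing $m_i$ at $0$. The Gram matrix in $L^2[0,1]$ of the functions $u\mapsto t^{-m_i}\phi_i(tu)$ extends continuously to $t\in[0,1]$. It is nonsingular at $t=0$, where these functions are distinct monomials, and for $t>0$ by analyticity. So for $h=\sum_ic_i\phi_i$,

$$\int_0^th^2\ge c\sum_ic_i^2t^{2m_i+1}.$$

Suppose that $C\int_0^th^2\le1$. We have $\int_0^1\phi_i=0$ whenever $m_i>m$, and $|\int_0^th|\le(t/C)^{1/2}$. Hence $(\int_t^1h)^2\le K/(Ct^{2m+1})$, and

$$n_C(t)\le K\min(Ct,\ t^{-2m})\qquad(t\le1/2).$$

For $t\ge1/2$, we have $\sup_{[0,1]}h^2\le K/C$, so $n_C(t)\le K$. Summing over the $t_j$ gives both upper bounds.

Now let $m\ge1$, and let $\phi\in\mathcal V$ have order $m$ and a nonzero integral. The set $\mathcal D$ is a neighborhood of $0$ in $\mathcal V$. Take $h=\delta\phi$ with $\delta>0$ small and fixed, and $t=C^{-1/(2m+1)}$. For large $C$, the constraint in (2) holds and both terms are at least $cC^{2m/(2m+1)}$. This proves the minimax lower bound.

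If the prior has density $\varpi$, then $\int\min\{\varpi(f),\varpi(f-\delta\phi)\}\,df>0$ for small $\delta$, by continuity of translations in $L^1$. Integrating Lemma A.1 against this measure and using (6) gives the Bayesian lower bound. The minimax upper bound applies to every prior.

**Part 3.** Here $\mathcal D$ consists of the real functions that are holomorphic and bounded by 1 on the disc. For the lower bound, take $h(z)=(z/\varrho)^k$ and $t=C^{-1/(2k)}$. Then $n_C(t)\ge cCt\varrho^{-2k}/k^2$. It remains to choose $k=\lceil\frac12\sqrt{\log C/\log\varrho}\,\rceil$.

For the upper bound, fix $\eta\in(0,1)$. Expansion in Legendre polynomials gives an absolute constant $B\ge2$ such that the coefficients of a polynomial of degree $k$ are at most $B^{k+1}$ times its $L^2[0,1]$ norm. Let $t_*=(B\varrho)^{-1/\eta}$ and $1/C\le t\le t_*$. Let $k$ be the largest integer with $Ct^{2k+1}\ge1$.

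Take $h=\sum_ic_iz^i\in\mathcal D$ with $C\int_0^th^2\le1$. Cauchy's estimates give $|c_i|\le\varrho^{-i}$. The polynomial $\sum_{i\le k}c_it^iu^i$ therefore has $L^2[0,1]$ norm at most $2t^k$. So $|c_i|\le2B^{k+1}t^{k-i}\le2B\varrho^{-k}$ for $i\le(1-\eta)k$. Using Cauchy's estimates for the other coefficients, $\sup_{[0,1]}|h|\le K\varrho^{-(1-\eta)k}$. Since $2k>\log C/\log(1/t)-3$,

$$n_C(t)\le KC\exp\Big\{-\log\tfrac1t-\frac{(1-\eta)\log\varrho\,\log C}{\log(1/t)}\Big\}\le KCe^{-2\sqrt{(1-\eta)\log\varrho\,\log C}}.$$

For $t>t_*$, the bound on $\sup|h|$ obtained at $t_*$ gives $n_C(t)\le KC^{1-c}$. For $t<1/C$, $n_C(t)\le K$. Theorem 2.2 concludes, since $\eta$ is arbitrary. ∎

### A.4 Theorem 2.4

**Part 1.** Moving infinite prices to the end cannot lower revenue. Consider finite prices $p<p'$ in positions $j$ and $j+1$, in either order, and condition on $\xi$. The law of $\sum_{i\le j+1}p_i^\varepsilon E_i$ does not depend on this order; let $\gamma$ be its density. Exactly $j$ seats are sold with probability $p_{j+1}^\varepsilon\gamma(\xi)$. On all other events, the two orders yield the same expected revenue. The increasing order thus gains $\gamma(\xi)(p\,p'^{\varepsilon}-p'p^\varepsilon)\ge0$.

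**Part 2.** We use two published results.

- (Jakobsen, 2015, Corollary 17.) For every $n$ and $\eta>0$, there are bounded random integers $1\le H_1<\dots<H_n$ such that any two subfamilies of the same size have laws within $\eta$ in total variation.
- (Kallenberg, 2005, Theorem 7.15.) Let $(Y_S)$ be an array with values in a Borel space, indexed by the finite subsets of $\mathbb N$. Suppose that it is *contractable*: its law is invariant under increasing maps of $\mathbb N$ into itself. Then it can be represented as $Y_S=\Phi_{|S|}((U_I)_{I\subset S})$, where the $\Phi_k$ are measurable, the $U_I$ are independent uniforms, and the arguments are listed by their ranks within $S$.

*Step 1: the curves.* Fix continuous probability densities $\varphi_1,\varphi_2,\dots$ supported on disjoint subintervals of $[0,1]$, ordered from left to right. For each $n$, take $H$ as above with $\eta=1/n$, and let

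$$s=\frac1{n+1}\Big(1+\sum_{i=1}^n\varphi_{H_i}\Big).$$

Suppose that the claim is false. Then for every $n$, some strategy $\pi_n$ with prices at least $p_0$ earns more than $V_C+\delta$ against this random curve.

Only consumers with valuations above $p_0$ matter. Given $\xi$, their number $M$ is Poisson with mean $\xi p_0^{-\varepsilon}$. Their dates are drawn independently from $s$, and each accepts a price $p$ with probability $(p_0/p)^\varepsilon$. Given the dates, each of them brings an expected revenue of at most $p_0$.

*Step 2: a limiting strategy.* Draw $\tau_k$ from $\varphi_k$, independently across $k$ and of everything else. For $S=\{i_1<\dots<i_j\}\subset\{1,\dots,n\}$ with $1\le j\le C$, let $Y^n_S$ be the price that $\pi_n$ posts at date $\tau_{H_{i_j}}$ after sales at $\tau_{H_{i_1}},\dots,\tau_{H_{i_{j-1}}}$. Let $Y_S^n=\infty$ for all other $S$.

The subarrays on two subsets of $\{1,\dots,n\}$ of the same size have laws within $1/n$ of each other. Since $[p_0,\infty]$ is compact, a subsequence of $(Y^n)$ converges in law to an array $Y$, which is contractable.

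Consider $k$ successive consumers, where consumer $i$ is quoted $Y_{S\cup\{i\}}$ and $S$ is the set of earlier purchasers. Let $\Pi_k(Y)\le kp_0$ be the expected revenue. It is a polynomial in finitely many terms $Y_S^{-\varepsilon}$ and $Y_S^{1-\varepsilon}$, and hence is continuous in $Y$.

Given $M=k$, with probability tending to one the consumers come from $k$ distinct components $\varphi_{H_i}$, whose ranks $i$ are independent of $H$. The conditional revenue of $\pi_n$ is therefore $\mathbb E\Pi_k(Y^n)+o(1)$. As $\mathbb EM<\infty$, dominated convergence gives

$$\mathbb E\,\Pi_M(Y)\ge V_C+\delta,\tag{10}$$

with $M$ independent of $Y$.

*Step 3: the limit does no better than a ladder.* Place the consumers at the points of a Poisson process with rate $p_0^{-\varepsilon}$ on $[0,\infty)$, and count only the sales in $[0,\xi]$. Use Kallenberg's representation. Let $S_j$ be the set of the first $j$ purchasers, and let $Z_j=(U_I)_{I\subset S_j}$, indexed by ranks.

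After sale $j-1$, the quote to a later consumer $i$ is a function of $Z_{j-1}$ and $(U_{I\cup\{i\}})_{I\subset S_{j-1}}$. The latter vectors are i.i.d. across $i$ and independent of the past. Let $P_j$ denote such a quote and $\lambda_j=\mathbb E[P_j^{-\varepsilon}\mid Z_{j-1}]$. If $\lambda_j=0$, sales stop.

Otherwise, by Poisson thinning, the wait for sale $j$ is $E_j/\lambda_j$ with $E_j$ standard exponential. Given the past, $Z_j$ is independent of this wait, and its law depends only on $Z_{j-1}$. Hence the $E_j$ are i.i.d. and independent of the sequence $(Z_j)$. Given $Z_{j-1}$, the $E_i$ and $\xi$, the mean price of sale $j$ is

$$\frac{\mathbb E[P_j^{1-\varepsilon}\mid Z_{j-1}]}{\lambda_j}\le\lambda_j^{-\theta},$$

by Jensen's inequality. It follows that

$$\mathbb E\,\Pi_M(Y)\le\mathbb E\sum_{j\le C}\lambda_j^{-\theta}\,\mathbf 1\Big\{\sum_{i\le j}E_i/\lambda_i\le\xi\Big\}.$$

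Conditionally on $(Z_j)$, the right-hand side is the revenue (3) of the ladder $(\lambda_j^{-\theta})_j$. It is thus at most $V_C$, which contradicts (10).

**Part 3.** Measure time by cumulative demand, $x=\xi\int_0^ts$. A ladder generates a sales intensity $\lambda(x)$ on $[0,\infty)$ that is independent of $\xi$, with $\mathbb E\int\lambda\le C$. By Hölder's inequality, its revenue satisfies

$$\mathbb E\int_0^\infty\overline F(x)\lambda(x)^{1-\theta}dx\le C^{1-\theta}\Big(\int_0^\infty\overline F^\varepsilon\Big)^\theta.$$

Conversely, let $\nu$ be a probability density that takes positive values $\nu_k$ on finitely many consecutive intervals, starting at $0$, of lengths $l_k$. Offer successive blocks of $\lfloor C\nu_kl_k\rfloor$ seats at the prices $(C\nu_k)^{-\theta}$. By the law of large numbers and bounded convergence, revenue divided by $C^{1-\theta}$ tends to $\int\overline F\nu^{1-\theta}$.

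This integral is continuous in $\nu\in L^1$, by Hölder's inequality. It tends to $(\int\overline F^\varepsilon)^\theta$ as $\nu$ approaches $\overline F^\varepsilon/\int\overline F^\varepsilon$. Finally, $\mathbb ER^c\sim C^{1-\theta}\,\mathbb E\xi^\theta$ by (4). ∎
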